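# Sharp bounds on the overfitting of gated support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Support Vector Machines whose features are a Gaussian input and $k$ copies of it multiplied by fixed odd gates. In the thermodynamic limit, we bound their error on a generic linearly separable task in terms of their capacity $\alpha_c$, at large reduced training set size $\alpha$. With independent gates the error is at least $0.5005\,\alpha_c/(2\alpha)$, and only gates of constant modulus attain this value. With dependent gates that keep the same sign symmetries, the smallest possible error is $0.948\sqrt{\alpha_c}/\alpha$, to leading order at large capacity.

## 1. Introduction

In this paper we ask how far the learning curves of Buhot and Gordon [1] can be improved by a better choice of features. Their Support Vector Machines (SVMs) append to an $N$-dimensional Gaussian input $\mathbf x$ the $k$ blocks $\phi(\mathbf B_i\cdot\mathbf x)\,\mathbf x$, where the *gate* $\phi$ is odd. For $\alpha N$ patterns, their replica calculation gives the capacity $\alpha_c=2(1+k)$. On a linearly separable (LS) task it gives the generalization error $\epsilon_g\sim0.5005(1+k)/\alpha$, which is $1+k$ times that of the linear SVM [2]. They expect overfitting whenever the features are more complex than the task. The longer account [3] derives this formula for $\phi=\mathrm{sign}$, finds that this gate is the best one at small $\alpha$, and does not settle the question at large $\alpha$.

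We fix $k$ and the gates, take a teacher asymptotically orthogonal to the $\mathbf B_i$, and send first $N$ and then $\alpha$ to infinity. We obtain three results on the error.

- In the class of [1], the coefficient of $1/\alpha$ is at least $0.5005\,\alpha_c/2$, with equality exactly when $|\phi|$ is constant. Thus their formula cannot be improved without losing capacity.
- The capacity cannot be replaced by the dimension in this bound. For every $k$, some gate gives almost the error and the number of support vectors of the linear SVM.
- If each gate may depend on all the projections $\mathbf B_i\cdot\mathbf x$, with the same sign symmetries, the formula improves by an unbounded factor. At full capacity $2(1+k)$, the best coefficient is asymptotic to $1.340\sqrt{1+k}$ for large $k$. We give both a construction and a matching lower bound.

We also determine the capacity for all these gates. Among gates of mean square at most one, we show that the sign maximizes the margin on random labels.

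Replica calculations have treated polynomial kernels [4], soft margins [5], and the capacity of non-overlapping gates [6]. Gaussian universality of the maximal margin classifier is proved in [7] for certain feature models, and universality is known to fail for some mixtures [8]. We know of no earlier result that optimizes the large-$\alpha$ error over the gates. Our passage to the thermodynamic limit uses Gordon's inequality [9] as in [10, 11], with the block comparison of [12]. That method is not new; our contribution is the bounds and the constructions.

Section 2 defines the machines. Section 3 establishes their saddle-point equations and derives the results from them, and section 4 concludes.

## 2. The feature-space

The $P=\alpha N$ patterns $\mathbf x^\mu\in\mathbb R^N$ are independent standard Gaussian vectors. Let $\mathbf B_1,\dots,\mathbf B_k$ be orthonormal, $\lambda_i=\mathbf B_i\cdot\mathbf x$ and $m=1+k$. We consider

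$$\Phi(\mathbf x)=\{u_0\mathbf x,\dots,u_k\mathbf x\},\qquad u_0=1,\quad u_i=\phi_i(\lambda_1,\dots,\lambda_k).$$

Throughout, the gates are *symmetric*: $\phi_i$ is a Borel function, odd in $\lambda_i$ and even in its other arguments, with $0<E|u_i|<\infty$. It depends neither on $N$ nor on $\alpha$. The law of $u=(u_0,\dots,u_k)$ is then invariant under a change of sign of any $u_i$, $i\ge1$. The gates are *independent* if each $\phi_i$ depends only on $\lambda_i$. The class of [1] is $u_i=\phi(\lambda_i)$.

The SVM is the vector $\mathbf w=\{\mathbf w_0,\dots,\mathbf w_k\}$ of least norm such that $y^\mu\,\mathbf w\cdot\Phi(\mathbf x^\mu)\ge1$ for all $\mu$. Its margin is $\kappa_{\max}=1/|\mathbf w|$. The Support Vectors (SVs) are the patterns for which equality holds, and $\rho_{sv}$ is their mean fraction.

In the *random task*, the classes $y^\mu=\pm1$ are independent fair signs. The capacity $\alpha_c$ is the threshold below which the probability of separability tends to one, and above which it tends to zero. In the *LS task*, $y=\mathrm{sign}(\mathbf T\cdot\mathbf x)$, where $|\mathbf T|=1$ and $\mathbf T\cdot\mathbf B_i\to0$, as for a random teacher.

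Our constants involve $M_l(s)=E(s-g)_+^l$, where $g$ is standard Gaussian and $M_0$ is its distribution function. These satisfy

$$M_l'=lM_{l-1}\ (l\ge1),\qquad M_2=sM_1+M_0,\qquad M_3=sM_2+2M_1,\qquad M_1(0)=1/\sqrt{2\pi}.$$

Put $\Psi=M_3/3-M_1$ and $H=M_3/(3M_1^2)$.

**Lemma 1.** *On $s\ge0$:*

*(a) $\Psi$ is increasing, with a single zero $s_0\approx0.6388$. The function $3s/M_3$ increases up to $s_0$, where it equals $K_0=s_0/M_1(s_0)$, and then decreases.*

*(b) For some $\nu>0$, $M_1(s)\le M_1(s_0)+\nu\Psi(s)$, with equality only at $s_0$.*

*(c) $H$ attains its minimum at a point $s_1>s_0$.*

*Proof.* We have $\Psi(0)<0$ and $\Psi'=sM_1$, and the derivative of $s/M_3$ has the sign of $-\Psi$. This gives (a). Since $M_1$ is log-concave, $\Psi'/M_1'=sM_1/M_0$ is increasing. Taking for $1/\nu$ its value at $s_0$ gives (b).

For (c), $H\to\infty$ at infinity, and $-H'$ has the sign of

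$$2M_0M_3-3M_1M_2=M_0M_1+s(2M_0M_2-3M_1^2)\ge M_1(M_0-sM_1),$$

where we used $M_0M_2\ge M_1^2$. On $[0,s_0]$ this is positive, because there $sM_1/M_0\le s_0^2/(1-s_0^2)<1$. ∎

Numerically $s_1\approx1.48$. We define

$$C_0=M_1(0)/M_1(s_0)\approx0.5005,\qquad C_1=M_1(0)H(s_1)\approx0.4491 .$$

## 3. Saddle-point calculation

### 3.1 The thermodynamic limit

Let $t$ be the modulus of a standard Gaussian variable, with $t,g,u$ independent. The order parameters form a *triple* $(a,q,\chi)$, with $a\ge0$ and $q_i,\chi_i>0$ for $0\le i\le k$. For the random task we set $t=0$ and $a=0$. Define

$$\sigma^2=\sum_iq_i^2u_i^2,\qquad c=\sum_i\chi_iu_i^2,\qquad r=(1-at-\sigma g)_+,\qquad \ell_i=\frac{\alpha\chi_i^2}{q_i^2}\,E\frac{r^2u_i^2}{c^2}.$$

The saddle-point equations are

$$a=\alpha E\frac{tr}{c},\qquad \ell_i=1,\qquad \frac1{\chi_i}=1+\alpha E\frac{u_i^2\,\mathbf 1_{r>0}}{c}.\tag{1}$$

A triple is *strict* if all $\ell_i<1$. For the LS task one always exists: take $q_i=\chi_i=1$ and $a$ large, and use dominated convergence.

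**Proposition 2.** *If a strict triple exists, then (1) has a solution. For any solution, as $N\to\infty$, the training set is separable with probability tending to one, and*

$$\kappa_{\max}\to(a^2+|q|^2)^{-1/2},\qquad \epsilon_g\to\Pr(at+\sigma g<0),\qquad \rho_{sv}\to\Pr(r>0),$$

*the first two limits holding in probability.*

The rest of this subsection is the proof. The later subsections can be read without it. We write $\Delta_i=\chi_iu_ir/c$, so that $r=u\cdot\Delta$ and $\alpha E\Delta_i^2=\ell_iq_i^2$.

*Existence.* Let $G$ be an independent standard Gaussian vector in $\mathbb R^m$. For random variables $\Lambda(t,u,G)\ge0$ with $\Lambda|u|\in L^2$, put

$$a(\Lambda)=E[t\Lambda],\qquad q_i(\Lambda)=\big(E[\Lambda u_iG_i]+\alpha^{-1/2}\|\Lambda u_i\|_2\big)_+,\qquad D=E\Lambda-\tfrac12a(\Lambda)^2-\tfrac12|q(\Lambda)|^2.$$

The functional $D$ is continuous and concave. Take a strict triple $(a^\circ,q^\circ,\chi^\circ)$, and realize its $\sigma g$ as $\sum_i q_i^\circ u_iG_i$. Bounding the squares by their tangents at this triple, and using $r=u\cdot\Delta$, gives

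$$D(\Lambda)\le\text{const}-\alpha^{-1/2}\sum_iq_i^\circ\big(1-\sqrt{\ell_i^\circ}\big)\|\Lambda u_i\|_2 .$$

Hence $D$ has a maximizer $\Lambda$. Set $a=a(\Lambda)$, $q=q(\Lambda)$ and $\chi_i=\sqrt\alpha\,q_i/\|\Lambda u_i\|_2$, with $\chi_i=0$ if $q_i=0$. The first-order condition is $\Lambda c=\alpha r$, where $r=(1-at-\sum_i q_iu_iG_i)_+$. Since $\Pr(r>0\mid u)>0$, it follows that $c>0$, $\Lambda=\alpha r/c$ and $\|\Lambda u_i\|_2>0$.

Gaussian integration by parts gives $E[\Lambda u_iG_i]=-\alpha q_iE[u_i^2\mathbf 1_{r>0}/c]$. By the definition of $q_i(\Lambda)$, this excludes $q_i=0$. The definitions of $a$, $\chi_i$ and $q_i$ now become the three equations (1). If $u_1,\dots,u_k$ are exchangeable, averaging $\Lambda$ over permutations gives a solution with $q_1=\dots=q_k$ and $\chi_1=\dots=\chi_k$.

*Comparison.* Suppose first that $\mathbf T$ is orthogonal to the $\mathbf B_i$; for the random task, choose any such $\mathbf T$. Put $n=N-m$. Split $y^\mu\mathbf x^\mu=(\xi^\mu,z^\mu)$ into its coordinates along $\mathbf T,\mathbf B_1,\dots,\mathbf B_k$ and the other $n$ coordinates. The $z^\mu$ are standard Gaussian and independent of the $(\xi^\mu,u^\mu)$.

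Split the $N\times m$ matrix $\mathbf w$ accordingly as $(A,V)$, and put $\hat u=u/|u|$. The constraints say that

$$X(\mathbf w,\beta)=\frac1n\sum_\mu\beta_\mu\Big(\frac1{|u^\mu|}-\xi^\mu\!\cdot A\hat u^\mu-z^\mu\!\cdot V\hat u^\mu\Big)\le0\quad\text{for all }\beta\in\mathbb R_+^P .$$

We work on sets where $|\mathbf w|$ and $|\beta|/\sqrt n$ are bounded. There, $o(1)$ denotes a term that vanishes uniformly, in probability, as $N\to\infty$ and then $\delta\to0$.

Round each $\hat u^\mu$ to a point of a fixed finite $\delta$-net $\{f_j\}$ of the unit sphere. Let $\beta_{(j)}$ and $Z_j$ collect the $\beta_\mu$ and the rows $z^\mu$ of the patterns rounded to $f_j$. With further independent standard Gaussians $\zeta_j$, $g_\mu$ and $\mathbf h_j\in\mathbb R^n$, consider the two processes

$$\sum_j\big(\beta_{(j)}\!\cdot Z_jVf_j+\zeta_j|\beta_{(j)}||Vf_j|\big),\qquad \sum_j\big(|Vf_j|\,g_{(j)}\!\cdot\beta_{(j)}+|\beta_{(j)}|\,\mathbf h_j\!\cdot Vf_j\big).$$

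Their covariances differ by

$$\sum_j\big(|\beta_{(j)}||\beta'_{(j)}|-\beta_{(j)}\!\cdot\beta'_{(j)}\big)\big(|Vf_j||V'f_j|-Vf_j\!\cdot V'f_j\big),$$

which is non-negative and vanishes when $V=V'$ or $\beta=\beta'$. Gordon's theorem [9] (see [12, Lemma 1]) therefore gives the following. After adding the same continuous function to both, the min-max of the first process over compact sets is stochastically larger than that of the second, whichever variable is minimized.

The $\zeta_j$ terms, divided by $n$, are $o(1)$. So is the rounding error, since the matrix with rows $z^\mu$ has operator norm $O(\sqrt n)$. Thus lower bounds on $\min_{\mathbf w}\max_\beta$ and upper bounds on $\max_\beta\min_{\mathbf w}$ pass to $X$, up to $o(1)$, from

$$Y=\frac1n\sum_\mu\beta_\mu\Big(\frac1{|u^\mu|}-\xi^\mu\!\cdot A\hat u^\mu-g_\mu|V\hat u^\mu|\Big)-\mathrm{tr}\,\Gamma^{\!\top}V,\qquad \Gamma=\frac1n\sum_j|\beta_{(j)}|\,\mathbf h_jf_j^{\top}.$$

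Moreover $\Gamma^{\top}\Gamma=C_\beta+o(1)$, where $C_\beta=n^{-1}\sum_\mu\beta_\mu^2\,\hat u^\mu\hat u^{\mu\top}$.

*Upper bound on the norm.* Take any triple with $\ell=\max_i\ell_i\le1$. Put $Q=\mathrm{diag}(q_i)$ and $R^2=a^2+|q|^2$. Let $A^*$ be the matrix whose only non-zero entry is $\mathbf w_0\cdot\mathbf T=a$.

Given $\beta\ge0$ with $|\beta|=\sqrt n$, choose $\mathbf w=(A^*,UQ)$, where $U$ is the factor with orthonormal columns in the polar decomposition of $\Gamma Q$. Then $\mathrm{tr}\,\Gamma^\top V=\Sigma+o(1)$, with $\Sigma=\mathrm{tr}(QC_\beta Q)^{1/2}\ge\min_iq_i$. The sum in $Y$ is at most

$$\frac1n\sum_\mu(\beta_\mu Q\hat u^\mu)\cdot(Q^{-1}\Delta^\mu)\le\Sigma\,\big(\sqrt\ell+o(1)\big).$$

Here we used the duality of the trace and operator norms. We also used that, by symmetry, the empirical second moment $n^{-1}\sum_\mu Q^{-1}\Delta^\mu\Delta^{\mu\top}Q^{-1}$ tends to $\mathrm{diag}(\ell_i)$. Consequently

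$$\frac1n\sum_\mu\frac{\beta_\mu}{|u^\mu|}-R\,F(\beta)=\min_{|\mathbf w|\le R}X\le-(1-\sqrt\ell)\min_iq_i+o(1),$$

where $F(\beta)$ is the norm of the linear part of $X(\cdot,\beta)$.

Applied to a strict triple, this shows that $F$ is bounded away from zero. Applied to a solution of (1), it then gives $\min_{|\mathbf w|\le R+\eta}X\le0$ for all $\beta\ge0$, for any fixed $\eta>0$. By the minimax theorem, some $\mathbf w$ of norm at most $R+\eta$ satisfies all the constraints, with probability tending to one.

*Localization.* For a solution of (1), evaluate $Y$ at $\beta_\mu=|u^\mu|r_\mu/c_\mu$. Write $\chi=\mathrm{diag}(\chi_i)$. By (1) and symmetry,

$$C_\beta\to Q^2\chi^{-2},\qquad n^{-1}\textstyle\sum_\mu\beta_\mu\xi^\mu\hat u^{\mu\top}\to A^*.$$

In particular $\Gamma=UQ\chi^{-1}+o(1)$ for some $U$ with orthonormal columns. Since $E[-rg\mid u]=\sigma\Pr(r>0\mid u)$, the law of large numbers gives

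$$Y=\alpha E\frac rc-\mathrm{tr}\,A^{*\top}\!A+\alpha E\frac{\mathbf 1_{r>0}\,\sigma|Vu|}{c}-\mathrm{tr}\,\chi^{-1}QU^\top V+o(1).$$

As $\sigma|Vu|\ge UQu\cdot Vu$, the third term is at least $\mathrm{tr}\,(\chi^{-1}-I)QU^\top V$, by (1). As $r=r(r+at+\sigma g)$, the first term equals

$$\sum_i q_i^2/\chi_i+a^2-\sum_i q_i^2(1/\chi_i-1)=R^2.$$

Therefore

$$\tfrac12|\mathbf w|^2+Y\ge\tfrac12R^2+\tfrac12|\mathbf w-(A^*,UQ)|^2+o(1).$$

Apply the comparison on the set where $|\mathbf w|\le R+1$ and $|A-A^*|+|V^\top V-Q^2|\ge\eta$. Every vector of this set that satisfies the constraints has norm at least $R+\eta'$, for some $\eta'>0$. With the upper bound, this shows that the SVM has $A\to A^*$ and $V^\top V\to Q^2$.

The limits of $\kappa_{\max}$ and $\epsilon_g$ follow. So does that of $\rho_{sv}$, because a pattern is a SV exactly when the machine trained without it has $y\,\mathbf w\cdot\Phi\le1$ on it.

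Finally, if only $\mathbf T\cdot\mathbf B_i\to0$, use the normalized projection of $\mathbf T$ orthogonal to the $\mathbf B_i$ to define the coordinates. The sign of $\xi^\mu$ changes for $o(P)$ patterns, which changes $X$ by $o(1)$. ∎

From now on, $\kappa_{\max}$, $\epsilon_g$ and $\rho_{sv}$ denote these limits.

### 3.2 Capacity and margin

For $L\subset\{0,\dots,k\}$, let $\Omega_L$ be the event that $u_i=0$ for all $i\notin L$, and let $p_L$ be its probability.

**Theorem 3.** *For symmetric gates,*

$$\alpha_c=2\min_{L\ni0}\,|L|/p_L .$$

*In the class of [1], this is $2\min(1+k,\,p^{-k})$, where $p=\Pr(\phi(\lambda)=0)$. If $Eu_i^2\le1$ for all $i$ and $\alpha<\alpha_c$, the margin on the random task satisfies $\alpha M_2(\kappa_{\max})\le m$. Sign gates give equality.*

*Proof.* Cover [13] showed that at most $2\sum_{i<D}\binom{P-1}{i}$ labelings of $P$ vectors in dimension $D$ are separable. About $\alpha p_LN$ patterns fall in $\Omega_L$, and their features lie in a space of dimension $|L|N$. Separation thus fails if $\alpha p_L>2|L|$.

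Conversely, let $\alpha<\alpha'<2\min|L|/p_L$. We use a convex potential of the kind found in [14]:

$$F(x)=E\ln\sum_ie^{-x_i}\hat u_i^2+\frac2{\alpha'}\sum_ix_i,\qquad x\in\mathbb R_+^m .$$

Its slope at infinity in a direction $x\ne0$ is $\int_0^\infty(2|L_z|/\alpha'-p_{L_z})\,dz>0$, where $L_z=\{i:x_i>z\}$. So $F$ has a minimizer, at which all $\partial_iF\ge0$.

For $q_i^2=\chi_i=\Lambda e^{-x_i}$, these inequalities read $E[q_i^2u_i^2/\sigma^2]\le2/\alpha'$. Also $\ell_i=\alpha E[M_2(1/\sigma)\,q_i^2u_i^2/\sigma^2]$ and $M_2(0)=1/2$. The triple is thus strict for large $\Lambda$, and Proposition 2 applies.

In the class of [1], $|L|/p_L=|L|\,p^{|L|-m}$ is log-concave in $|L|$. Its minimum is therefore at $|L|=1$ or $|L|=m$.

For the margin, put $\theta_i=\chi_iu_i^2/c$, so that $\sum_i\theta_i=1$. With the convention $0/0=0$, the Cauchy–Schwarz inequality gives

$$\sum_i\frac{\theta_i^2}{q_i^2u_i^2}\ge\frac1{\sigma^2}.\tag{2}$$

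Summing the equations $\ell_i=1$ yields $\alpha EM_2(1/\sigma)\le m$. The function $v\mapsto M_2(v^{-1/2})$ is convex and decreasing, and $E\sigma^2\le\kappa_{\max}^{-2}$. Jensen's inequality gives the bound.

Finally, if $(a,q,\chi)$ solves (1) for $k=0$ at $\alpha/m$, then $a$, $q_i=q/\sqrt m$ and $\chi_i=\chi$ solve it for sign gates at $\alpha$. For $k=0$, the equation $\ell_0=1$ is the asserted equality. ∎

### 3.3 The linearly separable task at large $\alpha$

Here $a>0$, and we rescale by

$$K=\alpha\sqrt{2/\pi}\,/a,\qquad b_i=Kq_i,\qquad \tau=K\sigma .$$

As functions of $K$ and $\tau$, define

$$W=E_g(K-\tau g)_+,\qquad J_l=\int_0^\infty e^{-\pi x^2/4\alpha^2}\,E_g(K-x-\tau g)_+^l\,dx\quad(l=0,2),$$

where the power $0$ denotes the indicator of positivity. We have $\alpha\rho_{sv}=EJ_0(K,\tau)$ and $\alpha\epsilon_g=EJ_0(0,\tau)$.

Integration by parts in $t$ gives $E_t[tr]=\sqrt{2/\pi}\,(1-\sigma g)_+-a\Pr_t(r>0)$. With this identity, (1) is equivalent to

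$$E[\theta_0W]=1,\qquad E[\theta_iJ_0]=1-\chi_i,\qquad E[\theta_i^2J_2/u_i^2]=b_i^2.\tag{3}$$

Always $J_0\le W\le K+\tau$. As $\alpha\to\infty$, uniformly for bounded $K$ and $\tau$,

$$J_0=W-O(\alpha^{-2}),\qquad J_2\to\tfrac13E_g(K-\tau g)_+^3 .$$

**Lemma 4.** *Every sequence $\alpha\to\infty$ has a subsequence along which $K,b_i,\chi_i$ and $\theta_i$ converge. The limits satisfy $K\ge K_0$, $b_i>0$ and $\chi_0=0$. With $s=K/\tau$,*

$$\alpha\epsilon_g\to\mathcal E:=M_1(0)\,E\tau,\qquad \alpha\rho_{sv}\to E[\tau M_1(s)],$$

$$E[\theta_i\tau M_1(s)]=1-\chi_i,\qquad E\big[\theta_i^2\tau^3M_3(s)/(3u_i^2)\big]\le b_i^2.\tag{4}$$

*The last inequality is an equality if $u$ takes finitely many values. For $L=\{i:\chi_i=0\}$ and $\Omega=\Omega_L$, we have $\theta_0=0$ outside $\Omega$, and*

$$E[\tau M_1(s);\Omega]=|L|,\qquad M_1(0)\,E[\tau;\Omega]\ge C_0|L| .\tag{5}$$

*Equality in the second relation requires $s=s_0$ almost surely on $\Omega$.*

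*Proof.* Summing the second equations of (3) gives $EJ_0\le m$. If $K$ or some $b_i$ were unbounded, $J_0$ would tend to infinity on a set of positive probability along a subsequence. So they are bounded.

Choose a subsequence along which they converge, together with the $\chi_i\in(0,1]$ and the ratios $\chi_i/\chi_j\in[0,\infty]$. Then the $\theta_i$ converge pointwise. Dominated convergence applies to the first two equations of (3), to $\alpha\epsilon_g$ and to $\alpha\rho_{sv}$. In particular $\chi_0=E[\theta_0(W-J_0)]\to0$. Fatou's lemma applies to the third equation.

For $k=0$, the limiting equations are $W=1$ and $E_g(K-\tau g)_+^3=3\tau^2$. They force $\tau>0$, $s=s_0$ and $K=K_0$. The margin of any gated machine is at least that of the linear one, and $a\le1/\kappa_{\max}$. Hence $K\ge K_0$ in general.

If $b_i=0$, Fatou's lemma and $K>0$ give $\theta_i=0$ almost surely, whence $\chi_i=1$. This contradicts $\theta_i\ge\chi_iu_i^2/|u|^2$. So $b_i>0$, and (4) follows.

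Outside $\Omega$, $c$ has a positive limit, so $\theta_i=0$ for $i\in L$. On $\Omega$, $\sum_{i\in L}\theta_i=1$. Summing the first relations of (4) over $L$ gives the first part of (5).

Divide the second relations of (4) by $b_i^2$, restrict them to $\Omega$, and sum over $L$. As in (2), we obtain $E[\tau M_3(s)/3;\Omega]\le|L|$, that is, $E[\tau\Psi(s);\Omega]\le0$. Lemma 1(b) now gives $|L|\le M_1(s_0)E[\tau;\Omega]$, together with the condition for equality. ∎

### 3.4 Independent gates: a linear law

**Theorem 5.** *For independent gates on the LS task,*

$$\liminf_{\alpha\to\infty}\alpha\epsilon_g\ \ge\ C_0\,\alpha_c/2 .$$

*Equality holds if and only if every $|u_i|$ is almost surely constant. In that case $\alpha\epsilon_g\to C_0(1+k)$.*

*Proof.* Take a subsequence as in Lemma 4, and put $\tau_L^2=\sum_{i\in L}b_i^2u_i^2$. Then $\tau\ge\tau_L$, with equality on $\Omega$, and $\tau_L$ is independent of $\Omega$. By (5) and Theorem 3,

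$$\mathcal E\ge M_1(0)E\tau_L=M_1(0)\,\frac{E[\tau;\Omega]}{p_L}\ge C_0\frac{|L|}{p_L}\ge C_0\frac{\alpha_c}2 .$$

Since all $b_i>0$, equality in the first step requires $|L|=m$. Equality in (5) then makes $\tau^2=\sum_i b_i^2u_i^2$ constant, so each of its independent terms is constant.

Conversely, let the $|u_i|$ be constant. By (5), $p_L>0$, so $|L|=m$. The relations (4), both equalities here, give $\theta_i=1/m$ and $\tau M_1(s)=\tau M_3(s)/3=m$. Thus $s=s_0$ and $\mathcal E=C_0m$. ∎

In particular, $\phi(\lambda)=\lambda$ is strictly worse than the sign at every fixed $k\ge1$. For the sign, the proof also gives $\alpha\rho_{sv}\to m$ and $\alpha\kappa_{\max}\to K_0\sqrt{\pi/2}\,m\approx1.004\,m$. These two coefficients differ from the values $0.952$ and $0.226\sqrt{2\pi}$ printed in [1].

The next example lies in the class of [1]. Its feature-space has the full dimension $(1+k)N$, yet it hardly overfits.

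**Proposition 6.** *Let $\phi(\lambda)=\mathrm{sign}(\lambda)\mathbf 1_{|\lambda|>\lambda_*}$, where $\Pr(|\lambda|>\lambda_*)=\delta/k$. As $\delta\to0$, uniformly in $k$, all limit points at large $\alpha$ of $\alpha\epsilon_g$ tend to $C_0$, and those of $\alpha\rho_{sv}$ tend to $1$.*

*Proof.* Use a permutation-symmetric solution, and put $S=\sum_{i\ge1}u_i^2$, so that $ES=\delta$. On $S=0$ we have $\theta_0=1$ and $\tau=b_0$. With $s'=K/b_0$, (4) gives

$$K_0\le K\le\frac{3s'}{(1-\delta)M_3(s')} .$$

By Lemma 1(a), $s'\to s_0$, $K\to K_0$ and $b_0\to1/M_1(s_0)$.

Where $u_1\ne0$, we have $\theta_1\le1/S$. Hence $\theta_1\tau^2\le b_0^2+b_1^2$ there, and also $s\le K/b_1$. Both relations (4) are equalities, and for $i=1$ they imply

$$b_1^2\le(b_0^2+b_1^2)\max_{0\le s\le K/b_1}\frac{M_3(s)}{3M_1(s)} .$$

The maximum tends to $2/3$ as $b_1\to\infty$. So for small $\delta$, $b_1$ is bounded by an absolute constant, and $E|\tau-b_0|\le b_1E\sqrt S=O(\delta)$. Since $W$ is Lipschitz in $\tau$, Lemma 4 gives both limits. ∎

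### 3.5 Dependent gates: a square-root law

**Theorem 7.** *Consider the LS task.*

*(a) All symmetric gates satisfy $\liminf_{\alpha\to\infty}\alpha\epsilon_g\ge\sqrt{2C_1\alpha_c}-304$.*

*(b) For every sufficiently large $k$ there are symmetric gates, taking finitely many values, with $Eu_i^2=1$, $\alpha_c=2(1+k)$ and*

$$\limsup_{\alpha\to\infty}\alpha\epsilon_g\le(1+o(1))\sqrt{2C_1\alpha_c},$$

*where $o(1)$ refers to $k\to\infty$.*

*Proof of (a).* Take a subsequence as in Lemma 4, and put $x=b_0p_L$. The Cauchy–Schwarz inequality and (4) for $i=0$ give

$$1=\big(E[\theta_0\tau M_1(s);\Omega]\big)^2\le b_0^2\,E\Big[\frac1{\tau H(s)};\Omega\Big].$$

Now $\tau H(s)\ge b_0H(s_1)$. Also $\tau H(s)\ge K/3$, because $M_3\ge sM_2\ge sM_1^2$. Hence

$$x\ge H(s_1),\qquad Kp_L\le3x^2 .$$

Theorem 3 gives $|L|b_0\ge x\alpha_c/2$.

If $x>10$, multiply $\mathcal E\ge C_0|L|$ by $\mathcal E\ge M_1(0)b_0$. This yields $\mathcal E^2\ge5C_0M_1(0)\alpha_c\ge2C_1\alpha_c$.

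If $x\le10$, use $\tau M_1(s)\le\tau M_1(0)+K$ on $\Omega$, and $\tau\ge b_0$ elsewhere. By (5),

$$\mathcal E\ge|L|-Kp_L+(1-p_L)M_1(0)b_0\ge2\sqrt{M_1(0)|L|b_0}-3x^2-M_1(0)x\ge\sqrt{2C_1\alpha_c}-304 .\qquad∎$$

The construction below uses about $\sqrt m$ gates as a bottleneck that keeps the margin small. The remaining gates contribute capacity but are hardly used on the LS task.

*Proof of (b).* Put $d=\lceil\sqrt{C_1m}\,\rceil$ and $\eta^2=\zeta d^{-5}$, with an absolute constant $\zeta>0$ chosen below. According to the value of $|\lambda_1|$, divide the input space into three regions. Give $u_i$ the sign of $\lambda_i$ and the following modulus.

| Region | Probability | $1\le i\le d$ | $d<i\le k$ |
|---|---|---|---|
| I | $d/m$ | $\gamma\eta$ | $0$ |
| II | $1/m$ | $\gamma$ | $0$ |
| III | $(k-d)/m$ | $0$ | $\gamma'$ |

The constants $\gamma,\gamma'$ are fixed by $Eu_i^2=1$.

A proper subset $L$ has $p_L>0$ in only two cases. If it contains $\{0,\dots,d\}$, then $p_L=(d+1)/m$. If it contains $\{0,d+1,\dots,k\}$, then $p_L=(k-d)/m$. In both cases $p_L\le|L|/m$, so $\alpha_c=2m$.

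We construct a solution of (3) that is constant within each of the two groups of gates. Put $v=\gamma\sqrt d\,b_1$ and $v'=\gamma'\sqrt{k-d}\,b_k$. In the three regions, $\tau^2$ equals respectively

$$b_0^2+\eta^2v^2,\qquad b_0^2+v^2,\qquad b_0^2+v'^2 .$$

We replace the unknown $\chi_1$ by the value $\theta$ of $\theta_0$ in region I, so that $\chi_1=\chi_0(1-\theta)/(\theta d\gamma^2\eta^2)$. In regions II and III, $\theta_0$ then equals respectively

$$\frac{\eta^2\theta}{1-\theta+\eta^2\theta},\qquad\frac{\chi_0}{\chi_0+(k-d)\gamma'^2\chi_k}.$$

The system (3) consists of the four equations

$$\begin{gathered}
E[\theta_0W]=1,\qquad \frac{E[\theta_0^2J_2]}{b_0^2}=1,\qquad \chi_1+\frac{E[(1-\theta_0)J_0;\mathrm I\cup\mathrm{II}]}d=1,\\
\frac{\eta^{-2}E[(1-\theta_0)^2J_2;\mathrm I]+E[(1-\theta_0)^2J_2;\mathrm{II}]}{dv^2}=1,
\end{gathered}\tag{6}$$

and the three equations

$$\chi_0=E[\theta_0(W-J_0)],\qquad \chi_k=1-\frac{E[(1-\theta_0)J_0;\mathrm{III}]}{k-d},\qquad v'=\Big(\frac{E[(1-\theta_0)^2J_2;\mathrm{III}]}{k-d}\Big)^{1/2}.\tag{7}$$

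Write $b_0=(m/d)\bar b$, $K=sb_0$ and $v=md\bar v$. Let $x=(s,\bar b,\theta,\bar v)$ range over a compact set with positive coordinates and $\theta<1$. Let $z=(\chi_0,\chi_k,v')$ range over the box

$$\mathcal Z=[0,1/\alpha]\times[1/2,1]\times[0,m^{1/3}].$$

All the following estimates are uniform, as $\alpha\to\infty$ and then $m\to\infty$.

The right-hand sides of (7) are positive, and are respectively $O_m(\alpha^{-2})$, $1-O(m^{-1/2})$ and $O(m^{1/4})$. They therefore define a point of $\mathcal Z$.

With $\alpha\to\infty$, both $\chi_1$ and the value of $\theta_0$ in region III vanish. In regions I and III, $\tau\sim b_0$, since $\eta v/b_0=O(d^{-1/2})$ and $v'/b_0=O(m^{-1/6})$. In region II, $\tau\sim v$, $v/b_0$ is of order $d^2$, and $\theta_0=O(d^{-5})$. This region thus contributes only $O(d^{-4})$ to the first two equations of (6). Using $M_3(0)=2M_1(0)$, we find that (6) converges to

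$$\theta\bar bM_1(s)=1,\qquad\frac{\theta^2\bar bM_3(s)}3=1,\qquad\bar vM_1(0)=1,\qquad\frac{(1-\theta)^2\bar b^3M_3(s)}{3\zeta\bar v^2}+\frac23\bar vM_1(0)=1.\tag{8}$$

The first three equations determine, non-degenerately,

$$\bar b=H(s),\qquad\theta=\frac{3M_1(s)}{M_3(s)},\qquad\bar v=\sqrt{2\pi}.$$

For $s>s_0$ we have $\theta<1$, and the fourth equation becomes

$$H(s)\big(H(s)M_1(s)-1\big)=\sqrt{2\pi\zeta/3}.$$

By Lemma 1(c), the left-hand side is positive at $s_1$. We choose $\zeta$ so that $s_1$ is a root. Since $H'(s_1)=0$, the derivative of the left-hand side there is $H(s_1)^2M_0(s_1)>0$. So (8) has a root $x_*$ with invertible Jacobian $\mathcal J$.

Write (6) as $\mathcal F(x,z)=0$. Consider the continuous map sending $x$ to $x-\mathcal J^{-1}\mathcal F(x,z)$ and $z$ to the right-hand sides of (7). Take any sufficiently small closed ball $\mathcal B$ around $x_*$. For large $m$, and then all large $\alpha$, the map sends $\mathcal B\times\mathcal Z$ into itself. Brouwer's theorem gives a fixed point. At this point $\chi_0,v'>0$, so it defines a triple that solves (3).

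By Proposition 2, this solution describes the SVM. Since $\mathcal B$ is arbitrarily small,

$$\alpha\epsilon_g\le M_1(0)E\tau=(1+o(1))\Big(C_1\frac md+d\Big)=(1+o(1))\,2\sqrt{C_1m}.\qquad∎$$

The weak gates of region I act as quadratic slack variables. This is why $C_1$ comes from an optimally tuned soft margin, a mechanism studied with replicas in [5].

## 4. Conclusions

For the gates considered here, the overfitting that cannot be avoided is set by the capacity. Within the class of Buhot and Gordon, their coefficient $0.5005(1+k)$ is the best possible at full capacity. Gates with a dead zone give up capacity, and can remove almost all the overfitting. They also keep the number of SVs close to $N$ for any $k$. Saturation of this number, which [1] tentatively attributed to non-Gaussian data, can therefore occur with Gaussian patterns.

With dependent symmetric gates, full capacity costs only $1.340\sqrt{1+k}$ for large $k$, and no less. The machines that achieve this have the same capacity and the same matrix $E[uu^\top]$ as the sign machine. Their large-$\alpha$ error is nevertheless smaller by a factor of order $\sqrt k$, so these two quantities do not determine it.

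All these statements take the limits in the order $N$, $\alpha$, $k$. We have not estimated how large $\alpha$ must be for the square-root law to set in. Gates retuned with $\alpha$, gates without the sign symmetries, and the regime where $k$ is proportional to $N$ are not covered.
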